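# Sampling Sparse Graphs from Mass-Preserving Edge–Triangle Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mass-preserving exponential random graph models counter degeneracy by keeping probability near the statistics of an observed graph. We determine what this costs the Gibbs sampler, for sparse observations with many triangles and for models that depend only on the numbers of edges and triangles. Mixing is measured on labeled graphs and averaged over a stationary start. Suppose, for example, that an $n$-node observation has $\Theta(n)$ edges, average degree at least one, and $t^\star=\Theta(n)$ triangles. If at most $\beta\le1/2$ of the mass may leave a slowly shrinking relative neighborhood of these counts, then the smallest possible mixing time is, up to a polynomial factor,
$$\min\left\{1/\beta,\ n^{(1/24+o(1))(6t^\star)^{1/3}}\right\}.$$
The lower bound holds for every weight function. An explicit model, which also matches the observed means exactly, attains it. Thus polynomial mixing is possible precisely when an inverse polynomial amount of mass is allowed to escape. In the same regime, Gaussian kernels of fixed relative bandwidth and quadratic tapering never give polynomial mixing if they keep half of the mass sufficiently close to the observation.

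## 1 Introduction

A statistical model for networks should generate graphs that resemble the observed one, and it should be possible to draw those graphs. Exponential random graph models (ERGMs) often fail the first requirement. A fitted model can reproduce the observed statistics on average while placing almost no mass near them, a failure known as *degeneracy* (Handcock, 2003).

Yuan, Kirshner and Givan (2012) address degeneracy by constraining the mass near the observation, up to a tolerance $\beta$. The result is the mass-preserving ERGM (MPERGM). They use edge and triangle counts as features, and they fit and evaluate the model with a Gibbs sampler. They note that the sampler can get stuck, and they leave efficient sampling as future work.

We ask how far this approach can be improved when the kernel is replaced by an arbitrary weight function of the two counts. For sparse observations with many triangles, in the sense of (1) below, we find the exact trade-off between the tolerance and the average mixing time on labeled graphs, up to lower-order terms in the exponent. No choice of weights removes a barrier whose height we compute with its leading constant. The barrier can, however, be bypassed by giving a little mass to a sequence of very unrealistic graphs that ends at the empty graph. In this sense some degeneracy is both necessary and sufficient for fast mixing.

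This paper contributes the lower bound, a matching construction, and a proof that the usual kernels do not achieve fast mixing. Section 2 defines the models and the mixing time. Section 3 gives the construction and states the trade-off. Section 4 compares it with earlier work and applies it to MPERGMs. Section 5 discusses its scope, and Appendix A contains all proofs.

## 2 Edge–Triangle Models

Let $\mathcal G_n$ be the set of simple graphs on $n$ labeled nodes, and let $N=\binom n2$. Write $\mathbf t(G)=(t_e(G),t_\triangle(G))$ for the numbers of edges and triangles. A *fiber* is a set of the form $\{G:\mathbf t(G)=(m,t)\}$.

An *edge–triangle model* is a distribution $\pi(G)\propto w(\mathbf t(G))$, where $w\ge0$ is arbitrary. Equivalently, it is a mixture of uniform distributions on fibers. Every ERGM and every MPERGM with these two features has this form.

The *Gibbs sampler* chooses a node pair uniformly and redraws its status from $\pi$, given all other pairs. For a Markov kernel $P$ with stationary distribution $\pi$, define
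$$\Delta(s)=\sum_G\pi(G)\,\|P^s(G,\cdot)-\pi\|_{TV},\qquad \tau=\min\{s:\Delta(s)\le1/4\}.$$
This is the *average mixing time* (see Wolfer and Alquier, 2024). For a stationary run $G_0,G_1,\dots$, the quantity $\Delta(s)$ is the distance between the law of $(G_0,G_s)$ and that of two independent draws. So $\tau$ is the spacing needed between retained samples. A lower bound on $\tau$ also bounds the worst-case mixing time from below.

## 3 The Cost of Preserving Mass

### 3.1 Motivation

This subsection is informal. In a typical sparse graph with about $k^3/6$ triangles, nearly all triangles lie in one near-clique on about $k$ nodes. To forget its initial state, a sampler has to change that set of nodes.

One way is to attach a new node to the clique, one edge at a time. It may seem that the weights can pay for each intermediate step. But weights cannot distinguish graphs in the same fiber. A clique with a partly attached node competes there with a larger clique that has scattered missing edges. When the new node is mostly attached, the second arrangement is far more common. The worst ratio between the two is a barrier that no weights can alter.

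The competition disappears if the sampler first deletes every edge outside the clique. A clique with one partly attached node has the most triangles possible for its number of edges, so its fiber contains essentially nothing else. The clique can then be dismantled and rebuilt elsewhere. This detour leaves the neighborhood of the observation, and it is paid for with the tolerance $\beta$.

### 3.2 Formulation

Let $(m^\star,t^\star)=\mathbf t(G^\star)$ be the observed counts, and put
$$d=2m^\star/n,\qquad p=d/n,\qquad k_\star=(6t^\star)^{1/3}.$$
We let $n\to\infty$ and assume that, for a fixed $\eta>0$,
$$d\ge1,\qquad n^\eta d^3\le\min\{k_\star,\ n/k_\star^2\}.\tag{1}$$
For bounded average degree, this allows $t^\star=n^\gamma$ with any $0<\gamma<3/2$. The exponent $3/2$ is the largest possible at that density.

The neighborhood of the observation is the box
$$\mathcal B_\varepsilon=\{(m,t)\in\mathbb Z^2:\ |m-m^\star|\le\varepsilon m^\star,\ |t-t^\star|\le\varepsilon t^\star\}.$$
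With the indicator of this box as the augmented feature, the constraints of Yuan et al. (2012) read
$$\pi(\mathbf t\notin\mathcal B_\varepsilon)\le\beta,\tag{2}$$
$$E_\pi[\mathbf t]=(m^\star,t^\star).\tag{3}$$
They maximize entropy subject to such constraints. We minimize $\tau$ over all edge–triangle models that satisfy them. The height of the barrier will be
$$\Gamma=\frac{k_\star(\ln k_\star)^2}{2\ln(k_\star/p)}.$$

To define the model that attains the minimum, choose $k$ with $\binom k3\le t^\star<\binom{k+1}3$.

- For $m\le\binom k2$, let $\mathcal S_m$ consist of the graphs with $m$ edges and the maximum number of triangles.
- For $\binom k2<m\le m^\star$, let $\mathcal S_m$ consist of the graphs with $m$ edges and $\binom k3\le t_\triangle\le\binom k3+k$.

Let $u_m$ be uniform on $\mathcal S_m$, and set
$$\pi_\beta=\Big(0.98-\frac\beta n\Big)u_{m^\star}+\frac{\beta}{nm^\star}\sum_{m=0}^{m^\star-1}u_m+0.01\,\pi_{\rm flat}+0.01\,\pi_{\rm corner}.\tag{4}$$
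Here $\pi_{\rm flat}$ gives equal mass to every fiber in $\mathcal B_\varepsilon$. The distribution $\pi_{\rm corner}$ is a mixture of the four corner fibers, chosen so that (3) holds.

### 3.3 Theoretical Properties

We use the convention $1/0=\infty$.

**Theorem 3.1.** *Suppose that*

1. *the observation satisfies (1),*
2. *$0<\varepsilon\le1/3$ and $0\le\beta\le1/2$,*
3. *$\pi$ is an edge–triangle model satisfying (2),*
4. *$P$ has stationary distribution $\pi$ and changes $o(k_\star)$ node pairs per step.*

*Then $\tau\ge\frac16\min\{1/\beta,\ e^{(1-\varepsilon-o(1))\Gamma}\}$.*

The theorem requires neither regularity of the weights nor constraint (3). Assumption 4 admits Gibbs, Metropolis and edge-swap chains, as well as non-reversible ones. The proof shows that, in each fiber, only an exponentially small fraction of graphs have a node attached to a critical proportion of the clique. A local chain cannot change the clique without meeting an exceptional graph or leaving the box.

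**Theorem 3.2.** *Suppose that*

1. *the observation satisfies (1),*
2. *$0<\varepsilon\le1/3$ and $0\le\beta\le1/2$,*
3. *$\varepsilon k_\star\to\infty$.*

*Then for large $n$ the model $\pi_\beta$ exists and satisfies (2) and (3). Its Gibbs sampler has $\tau\le\min\{n^{10}/\beta,\ e^{(1+o(1))\Gamma}\}$.*

Assumption 3 gives the clique room to gain one node inside the box. The first bound uses the detour through the empty graph, and the second crosses the barrier directly.

**Corollary 3.3.** *Assume (1), $\varepsilon\to0$, $\varepsilon k_\star\to\infty$ and $0\le\beta\le1/2$. The least average mixing time of the Gibbs sampler, over all edge–triangle models satisfying (2) and (3), obeys*
$$\ln\tau_{\rm opt}=\min\{\ln(1/\beta),\ (1+o(1))\Gamma\}+O(\ln n).$$
*If $m^\star$ and $t^\star$ are both of order $n$, then $\Gamma=(1/24+o(1))(6t^\star)^{1/3}\ln n$.*

This follows at once from the two theorems. Since $\Gamma$ grows as a power of $n$, the time $\tau_{\rm opt}$ is polynomial if and only if $1/\beta$ is.

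## 4 Application to Mass-Preserving ERGMs

### 4.1 Degeneracy and Mixing

Several remedies for degeneracy reweight the same statistics nonlinearly. Besides the kernel of Yuan et al. (2012), they include the transformed statistics of Horvát et al. (2015) and the quadratic tapering of Fellows and Handcock (2017). With edge and triangle features, all of them fall under Theorem 3.1.

The rigorous mixing results closest to ours concern specified weights. Bhamidi et al. (2011) found fast and slow regimes for dense ERGMs with positive interactions, and Bresler et al. (2024) proved metastable mixing at low temperature. Fang et al. (2026) treated the dense two-star model with a fixed number of edges. Jenssen et al. (2024) proved slow mixing for triangle-free graphs by exhibiting a cut that the chain rarely changes, and our lower bound follows the same pattern with a clique. We know of no earlier result that optimizes the mixing time over all weights.

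The construction has numerical precursors. Foster et al. (2010) observed that dense cores survive triangle-conserving rewiring, and considered annealing periods to dissolve them. Fischer et al. (2015) used multicanonical sampling, which is the source of the term $\pi_{\rm flat}$.

The emergence of a near-clique in sparse graphs with many triangles is due to Harel et al. (2022), Chakraborty et al. (2021) and Ganguly et al. (2022). Their rate asymptotics have order $k_\star^2\ln n$. The barrier has order $k_\star\ln n$, so the appendix proves the finer counts that it needs.

### 4.2 Gaussian Kernels and Tapering

For constant $\beta$, Theorem 3.1 does not prevent fast mixing. The usual kernels nevertheless fail to achieve it, because they do not put the escaped mass along a usable route.

**Theorem 4.1.** *Suppose that*

1. *the observation satisfies (1), and $\varepsilon\in(0,1/3]$ is fixed,*
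2. *$\pi$ is an edge–triangle model whose log-weight agrees on $\mathcal B_{2\varepsilon}$ with a finite concave function,*
3. *$\pi(\mathbf t\in\mathcal B_\varepsilon)\ge1/2$.*

*Then the Gibbs sampler has $\tau\ge e^{(1-\varepsilon-o(1))\Gamma}$.*

Assumption 2 holds for ordinary and quadratically tapered ERGMs. In the social network experiments of Yuan et al. (2012), the features are rescaled to $\mathbf z=(t_e/m^\star,t_\triangle/t^\star)$, and the log-weight has the form
$$\langle\boldsymbol\lambda,\mathbf z\rangle+\lambda_a\exp\big(-\|\mathbf z-(1,1)\|^2/2h^2\big).$$
The optimal $\lambda_a$ is nonnegative. A negative value would require the expected kernel to equal its maximum plus the tolerance, which is impossible. The Gaussian is concave within distance $h$ of its center, so Assumption 2 holds whenever $h\ge3\varepsilon$.

In particular, at their bandwidth $h\approx8$ and for observations satisfying (1), an MPERGM either misses $\mathcal B_{1/3}$ most of the time or has $\tau\ge e^{(2/3-o(1))\Gamma}$.

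## 5 Discussion and Conclusions

For sparse graphs with many triangles, we have determined how much a change of kernel can improve the mixing of a mass-preserving edge–triangle model. Suitable weights reduce a stretched-exponential mixing time to a polynomial one. Doing so requires an inverse polynomial amount of mass away from the observation.

The results have three limitations. The lower bounds concern labeled graphs, so statistics that ignore node identities may decorrelate sooner. The upper bounds average over a stationary start, and they give no guarantee for a run started at a particular graph such as $G^\star$. Finally, (4) shows what is attainable and is not a realistic network model. Like every edge–triangle model concentrated in the box, it puts almost all triangles in one near-clique. The corresponding trade-offs for dense graphs and for worst-case starts remain open here.

## A Proofs

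Throughout, (1) holds and $n$ is large. The constant $\delta>0$ is sufficiently small in terms of $\eta$, and it is fixed before $n\to\infty$. Constants in $O(\cdot)$ depend only on $\eta$. Those in $O_\delta(\cdot)$, and the rates in $o(\cdot)$, may also depend on $\delta$.

The estimates are uniform over integers $k\in[k_\star/2,2k_\star]$ and $m\in[K,2m^\star]$, where $K=\binom k2$. By (1),
$$d^3=o(k),\qquad k^2d^3\le4n^{1-\eta},\qquad d^9\le n.$$
Define
$$M(f)=\binom{N-f}{m-f},\qquad A=A_{k,m}=\binom nkM(K),\qquad L=\ln\frac{N-K+1}{m-K+1},$$
with $M(f)=0$ for $f>m$. Thus $A$ counts the graphs with $m$ edges and a marked $k$-clique. The ratio $M(f)/M(f-1)$ decreases in $f$ and equals $e^{-L}$ at $f=K$. Hence
$$M(f)\le M(K)e^{-(f-K)L},\qquad\binom Nm\le n^{k^2}M(K).\tag{5}$$

We have $\frac12\ln n\le L\le2\ln n$, and $\kappa=(\ln k)/L$ lies in $[\eta/3,1/2]$. Put
$$\alpha=\frac{1+\kappa}2,\qquad\varphi(x)=x-\alpha x^2,\qquad g(\theta)=\min\{\sqrt\theta,\ 1-\alpha(1-\theta)\}.$$
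The function $\varphi$ is maximized at $x_0=1/(1+\kappa)\in[2/3,1-\eta/4]$. Let
$$c=\varphi(x_0)-\varphi(1)=\frac{\kappa^2}{2(1+\kappa)}.$$
For $m\ge m^\star/4$,
$$L=\ln(1/p)+O(1),\qquad ckL=(1+o(1))(k/k_\star)\Gamma.\tag{6}$$

### A.1 Theorem 3.1

We first isolate the near-clique. Removing low-degree nodes and then proving stability is the strategy of Ganguly et al. (2022).

For a graph $G$, let $V$ be the set of nodes that lie in triangles. Let $U$ be the $\delta k$-core of $G[V]$, that is, the largest subset of $V$ inducing minimum degree at least $\delta k$. Write
$$F=G[U],\qquad f=t_e(F),\qquad X=t_\triangle(G)-t_\triangle(F).$$
Set $\Lambda=\eta/(32\delta)$, and take $\delta$ small enough that $\Lambda\ge3$.

**Lemma A.1.** *All but $Ae^{-k^2}$ of the graphs with $m$ edges belong to a class of "tame" graphs with the following properties. Each tame graph has $|U|=O_\delta(k)$. For given $(U,F)$ and $x\ge k/2$, at most $2M(f)e^{-2\Lambda Lx/k}$ tame graphs have $X\ge x$.*

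*Proof.* Let $D=\lceil8/\eta\rceil$ and $s_0=\lfloor k^2\ln^2n\rfloor$. Fix a possibly empty set $U_0$ of size $O_\delta(k)$, and condition a uniform graph with $m$ edges on its restriction to $U_0$. Any $j$ pairs not inside $U_0$ are then all present with probability at most $(3p)^j$. We prove two bounds in this setting.

First, for $1\le s\le s_0$,
$$\Pr(|V\setminus U_0|\ge3s)\le e^{13d^3-s}.\tag{7}$$
On this event, select node-disjoint triangles avoiding $U_0$ until the family is maximal or has $s$ members. Say $\nu$ are selected. The union bound weight of this choice is at most $\mu^\nu/\nu!$, where $\mu=(3np)^3/6$.

Next select $s-\nu$ further triangles, each through a node that is neither in $U_0$ nor already covered. By maximality, each also contains an old node, meaning one in $U_0$ or already covered. There are at most $4s_0$ old nodes and $4s_0$ known edges. The triangle has two new nodes, or one new node opposite a known edge, or one new node opposite an unexposed pair. So each selection has total weight at most
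$$4s_0n^2(3p)^3+4s_0n(3p)^2+(4s_0)^2n(3p)^3=O(s_0d^3/n)\le e^{-1}.$$
Summing $e^{-(s-\nu)}\mu^\nu/\nu!$ over $\nu$ gives (7).

Second, consider sets $Z$ disjoint from $U_0$, with $|Z|\le3s_0$, in which every node has at least $D$ neighbors in $U_0\cup Z$. For $b>0$,
$$\Pr(\text{some such $Z$ meets at least $b$ edges of }G[U_0\cup Z])\le n^{-\eta b/8}.\tag{8}$$
Indeed, if $|Z|=z$ and $Z$ meets $j$ such edges, then $j\ge Dz/2$. The probability for these values is at most
$$n^z\binom{4zs_0}j(3p)^j\le n^{2j/D}(12es_0p)^j\le n^{-\eta j/4}.$$
Summing over $z\le j$ and $j\ge b$ gives (8).

Let $W\supseteq U$ be the $D$-core of $G[V]$. Call $G$ tame if $|V|<3s_0$ and $t_e(G[W])\le24k^2/\eta$. By (7) and (8) with $U_0=\emptyset$, the other graphs form a fraction at most $2n^{-3k^2}$. Now (5) gives the claimed count. Tame graphs have $|U|\le48k/(\eta\delta)$.

Pass from $V$ to $W$, and then to $U$, by deleting low-degree nodes one at a time. Deleting a node of degree $j$ destroys at most $j^2/2$ triangles. Thus
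$$X\le\tfrac12D^2|V\setminus U|+\tfrac12\delta kb,$$
where $b$ counts the edges of $G[W]$ meeting $W\setminus U$. So $X\ge x$ forces $|V\setminus U|\ge x/D^2$ or $b\ge x/(\delta k)$.

Apply (7) and (8) with $U_0=U$. For tame graphs the two cases have conditional probabilities at most $e^{-x/(4D^2)}$ and $n^{-\eta x/(8\delta k)}$. Both are at most $e^{-2\Lambda Lx/k}$. Finally, at most $M(f)$ graphs restrict to $F$ on $U$. ∎

**Lemma A.2.** *Among the graphs with $m$ edges and $t_\triangle\ge\binom k3$, all but $3Ae^{-k^2}$ are tame, have $|U|=(1+o(1))k$, and have $o(k^2)$ missing pairs in $F$.*

*Proof.* Tame graphs admit $e^{O_\delta(k^2)}$ choices of $(U,F)$. Put $\omega=(\ln n)^{-1/2}$, so that $\omega L\to\infty$. By (5), at most $Ae^{-k^2}$ tame graphs have $f\ge(1+\omega)K$.

The standard bound $6t_\triangle(F)\le(2f)^{3/2}$ gives $2f\ge\big(1-X/\binom k3\big)(k-2)^2$. Hence $K-f\le2k+3X/k$. For given $(U,F)$ and a given value $X\ge\omega k^3$, Lemma A.1 and (5) bound the number of tame graphs by
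$$2M(K)e^{2kL-(2\Lambda-3)LX/k}.$$
These cases also total at most $Ae^{-k^2}$.

In all remaining cases, $2f\le(1+o(1))k^2$ and $6t_\triangle(F)\ge(1-o(1))k^3$. Let $d_v$ be the degree of $v$ in $F$, and let $e_v$ count the edges in its neighborhood. Since $\sum2e_v=6t_\triangle(F)$ and $\sum d_v=2f$, some $v\in U$ satisfies $2e_v\ge(1-o(1))kd_v$.

Also $2e_v\le\min\{d_v^2,2f\}$. It follows that $d_v=(1+o(1))k$ and $2e_v\ge(1-o(1))k^2$. This neighborhood is therefore almost complete and contains all but $o(k^2)$ edges of $F$. The minimum degree $\delta k$ leaves room for only $o(k)$ other nodes. ∎

Put $x_v=d_v/k$ for $v\in U$ and $x_v=0$ otherwise. Define
$$Q(G)=\{v:x_v>x_0\}.$$

**Lemma A.3.** *For $\theta\in[0,1]$, consider the graphs with $m$ edges and $t_\triangle\ge\binom k3+\theta k^2/2$. The following hold uniformly in $\theta$.*

*(a) Their number is at most $Ae^{-(g(\theta)-o(1))kL}$.*

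*(b) For $\theta=0$, all but $o(A)$ of them contain a $k$-clique.*

*(c) All but $Ae^{-(g(\theta)+c-O(\sqrt\delta))kL}$ of them are "rigid". This means that $|U|$ and $|Q|$ equal $k+O_\delta(1)$, that $F$ misses $o(k^2)$ pairs, that $X=O(\delta k^2)$, and that $|x_v-x_0|>\sqrt\delta$ for every $v$.*

*Proof.* Since $L=o(k)$, we may discard the exceptions in Lemma A.2.

*Parametrization.* Let $I$ consist of the nodes of $U$ with more than $\delta k$ non-neighbors in $U$. Write $b=|I|$ and $|U\setminus I|=k+a$. Then $|a|+b=o(k)$, and $\delta\le x_v\le1-\delta/2$ on $I$. Let $r=\rho k$ be the number of missing pairs in $U\setminus I$, and let $y=2X/k^2$. With all sums taken over $I$, define the cost
$$J=a-2\alpha\rho+\sum x_v+\Lambda y.$$

Each of the $r$ missing pairs lies in at least $(1-3\delta)k$ triples of $U\setminus I$ that contain no other missing pair. Therefore
$$t_\triangle(F)\le\binom{k+a}3-(1-3\delta)\rho k^2+\frac{k^2}2\sum x_v^2.\tag{9}$$
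It follows that
$$\sigma:=a-(2-6\delta)\rho+\sum x_v^2+y-\theta\ \ge\ -o(|a|).\tag{10}$$

*The cost controls the parameters.* We have the identity
$$J-\theta=\sigma+\sum x_v(1-x_v)+(2-6\delta-2\alpha)\rho+(\Lambda-1)y.$$
Let $S=|\sigma|+\delta b/4+\rho/4+(\Lambda-1)y$. Since $\alpha\le3/4$, the identity and (10) give $J-\theta\ge S-o(|a|)$. The definition of $\sigma$ gives
$$|a|\le|\sigma|+2\rho+b+y+\theta.\tag{11}$$
Consequently,
$$S\le(1+o(1))(J-\theta)+o(1),\qquad|a|+b=O_\delta(1+J).\tag{12}$$

*Counting graphs by cost.* Fix $(a,b,r,X)$. The number of possible pairs $(U,F)$ is at most
$$\binom nkn^{|a|+b}2^{2kb}\binom{k^2}r\le\binom nk\exp\big\{[\kappa\rho+o(1+|a|+b)]kL\big\},$$
where we used $\binom{k^2}r\le k^r(e/\rho)^{\rho k}\le k^re^k$. Each such pair satisfies
$$f-K\ge k\Big(a-\rho+\sum x_v\Big)-b^2/2.$$
By Lemma A.1, it extends to at most $2M(f)e^{\Lambda L-\Lambda ykL}$ tame graphs. The factor $e^{\Lambda L}$ covers the case $X<k/2$. Using (5) and $2\alpha=1+\kappa$, the graphs with these four parameters satisfy
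$$\sum_Ge^{J(G)kL}\le A\,e^{o(1+|a|+b)kL}.$$
There are polynomially many choices of the parameters. By (12), uniformly for bounded $j$,
$$\#\{G:J\ge j\}\le Ae^{-(j-o(1))kL}.\tag{13}$$

*Minimizing the cost.* Since $g+c<2$, it remains to study graphs with $J\le2$. For these $S\le3$. Hence $\rho\le12$, $y=O(\delta)$ and $|a|+b=O_\delta(1)$. Now (10) gives
$$a+\sum x_v^2\ge\theta-O(\delta),\qquad J\ge\alpha\theta+a\varphi(1)+\sum\varphi(x_v)-O(\delta).\tag{14}$$

We claim that if $a$ is an integer, $x_i\in[0,1]$ and $a+\sum x_i^2\ge\theta$, then
$$a\varphi(1)+\sum\varphi(x_i)\ge\min\{\varphi(\sqrt\theta),\varphi(1)\}=g(\theta)-\alpha\theta.\tag{15}$$
The function $z\mapsto\varphi(\sqrt z)$ is concave. Keeping $\sum x_i^2$ fixed, we can therefore move all but one coordinate to $0$ or $1$ without increasing the left side. Absorb the ones into $a$. We are left with $a+x^2\ge\theta$ and $0\le x<1$, so $a\ge0$. If $a\ge1$, the claim follows from $\varphi\ge0$. If $a=0$, it follows from concavity of $\varphi$ on $[\sqrt\theta,1]$.

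Appending one coordinate of size $O(\sqrt\delta)$ removes the error in the constraint of (14). Thus $J\ge g(\theta)-O(\sqrt\delta)$. Applying (13) and letting $\delta\to0$ proves (a).

Suppose some $x_v$ is within $\sqrt\delta$ of $x_0$. Then $v\in I$, because every other node has $x_v=0$ or $x_v\ge1-2\delta$. Replacing this coordinate by $1$ preserves the constraint and lowers $\sum\varphi(x_v)$ by at least $c-\delta$. Applying (15) after the replacement gives
$$J\ge g(\theta)+c-O(\sqrt\delta).$$
The other conditions for rigidity hold whenever $J\le2$. So (13) proves (c).

For (b), by (13) we may assume $J<\delta/5$. Then $S<\delta/4$, so $b=0$, and (11) forces $a=0$. If $F$ is not complete, then $r\ge1$ and (9) gives $X\ge rk/2$. By Lemma A.1, (5) and $k^2\le e^L$, the number of such graphs is at most
$$\sum_{r\ge1}\binom nkk^{2r}\cdot2M(K-r)e^{-\Lambda Lr}\le2A\sum_{r\ge1}e^{(2-\Lambda)Lr}=o(A).\qquad∎$$

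To turn these counts into proportions, we need a lower bound for each individual fiber.

**Lemma A.4.** *Let $m\ge m^\star/4$ and $\binom k3\le t<\binom{k+1}3$, and write $t=\binom k3+\theta k^2/2$. The fiber $(m,t)$ contains at least $Ae^{-(g(\theta)+o(1))kL}$ graphs.*

*Proof.* Let $H$ have exactly $t$ triangles, at most $2k$ nodes, and $f=K+O(k)$ edges, each of which lies in a triangle. Add each other pair independently with probability $2(m-f)/(N-f)\le5p$.

Require that no pair inside the node set of $H$ is added, and that no triple with a node outside it becomes a triangle. These are decreasing events. Their failure probabilities are each $o(1)$ and sum to $O(k^2p+k^2np^2+n^3p^3)=O(d^3)$. Decreasing events under a product measure are positively correlated (Harris's inequality), so they all hold with probability at least $e^{-O(d^3)}$.

Fewer than $m-f$ pairs are added with probability at most $e^{-(m-f)/4}$, which is negligible in comparison. Retaining a uniform set of $m-f$ added pairs shows that $H$ has at least
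$$M(f)e^{-O(d^3)}=M(K)e^{-(f-K)L-O(k)}$$
extensions in the fiber. Each extension determines $H$ as the union of its triangles.

We use two families of graphs $H$. In each, the main component falls short of $t$ by fewer than $k$ triangles. The shortfall is supplied by a small separate clique and disjoint triangles, using $O(k^{2/3})$ edges.

For the first family, take the largest $j$ with $\binom j2\le t-\binom k3$. Join a new node to $j$ nodes of a $k$-clique, omitting it if $j=1$. There are at least $\binom nk$ choices, and $f-K\le(\sqrt\theta+o(1))k$. This yields $Ae^{-(\sqrt\theta+o(1))kL}$ graphs.

For the second family, delete from a $(k+1)$-clique a matching of size
$$r=\Big\lceil\Big(\tbinom{k+1}3-t\Big)\Big/(k-1)\Big\rceil=(1-\theta)k/2+O(1).$$
The matching fits because $r\le\lceil k/2\rceil$. There are at least $\binom nkr!\ge\binom nkk^re^{-k}$ choices, and $f-K=k-r+o(k)$. This yields $Ae^{-(1-\alpha(1-\theta)+o(1))kL}$ graphs. The larger of the two counts proves the lemma. ∎

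For a graph with statistics in $\mathcal B_{2/3}$, we now define rigidity and $Q$ using its own $m$, and the values of $k$ and $\theta$ specified in Lemma A.4. Graphs outside this box are declared non-rigid.

**Lemma A.5.** *Let $\varepsilon\le1/3$.*

*(a) In each fiber of $\mathcal B_{2\varepsilon}$, the fraction of non-rigid graphs is at most $e^{-\Gamma'}$, where $\Gamma'=(1-\varepsilon-O(\sqrt\delta))\Gamma$.*

*(b) If $G$ is rigid and $G'$ differs from it in $o(k_\star)$ pairs, then only $O(\delta k_\star^2)$ triangles of $G$ are absent from $G'$. If $G'$ is also rigid, then $Q(G')=Q(G)$.*

*Proof.* For (a), divide the bound of Lemma A.3(c) by that of Lemma A.4. Then use (6), the bound $c\ge\eta^2/27$, and
$$k/k_\star\ge(1-2\varepsilon)^{1/3}-o(1)\ge1-\varepsilon-o(1).$$

For (b), each changed pair lies in at most $|U|$ triangles of $F$, and $G$ has only $X=O(\delta k^2)$ other triangles. This proves the first assertion.

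If both graphs are rigid, the same bound holds with their roles reversed. So their values of $k$ differ by $O(1)$ and, by (6), their values of $x_0$ differ by $o(1)$. In a rigid graph, node $v$ lies in $(x_v^2+O(\delta))k^2/2$ triangles. Hence $x_v^2$ changes by $O(\delta)$ between $G$ and $G'$. Entering or leaving $Q$ would change it by at least $\sqrt\delta$, which is impossible for small $\delta$. ∎

**Proof of Theorem 3.1.** Let $\mathcal A$ be the set of pairs of rigid graphs with the same $Q$. Since $\pi$ is uniform on fibers, Lemma A.5 shows that a stationary run satisfies
$$\Pr\big((G_0,G_s)\in\mathcal A\big)\ge1-(s+1)(\beta+e^{-\Gamma'}).$$
The model is invariant under relabeling, and $Q$ is a nonempty proper subset of the nodes. So $(\pi\otimes\pi)(\mathcal A)\le1/n$. Thus $\Delta(s)\le1/4$ requires
$$(s+1)(\beta+e^{-\Gamma'})\ge3/4-1/n\ge2/3.$$
Since $\beta\le1/2$, this excludes $s=0$. For $s\ge1$ it gives $s\ge\frac16\min\{1/\beta,e^{\Gamma'}\}$. Letting $\delta\to0$ completes the proof. ∎

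### A.2 Theorem 3.2

Our paths cover most of the probability mass, but not all of it. The next lemma shows that this is enough. It combines the flow method of Sinclair (1992) with the entropy dissipation argument of Liu et al. (2024).

**Lemma A.6.** *Let $\pi$ be a distribution on $\mathcal G_n$. Let $Y_0,\dots,Y_\ell$ be a random sequence of graphs in which consecutive terms differ in at most one pair, and let $\mathcal E$ be an event. Suppose that*

1. *$\sum_{y,z}\min\{\Pr(Y_0=y,Y_\ell=z,\mathcal E),\ \pi(y)\pi(z)\}\ge7/8$,*
2. *$\Pr(Y_i=y,\mathcal E)\le R\,\pi(y)$ for all $i$ and $y$.*

*Then the Gibbs sampler for $\pi$ has $\tau\le256\ell^2N^2R$.*

*Proof.* Work on the support of $\pi$. Let $\mathrm{Ent}(h)=E[h\ln h]-E[h]\ln E[h]$. Then $\mathrm{Var}(\sqrt h)\le\mathrm{Ent}(h)$. Indeed, when $E[h]=1$, Jensen's inequality gives $\mathrm{Ent}(h)\ge-2\ln E\sqrt h\ge1-(E\sqrt h)^2$.

The Gibbs kernel $P$ is an average of $N$ conditional expectations. Convexity of entropy, together with the preceding inequality for each conditional distribution, gives
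$$\sum_{y,z}\pi(y)P(y,z)\big(\sqrt{h(y)}-\sqrt{h(z)}\big)^2\le2\big(\mathrm{Ent}(h)-\mathrm{Ent}(Ph)\big).\tag{16}$$

Draw $G_0\sim\pi$ independently of the path and of $\mathcal E$, and put $h_s(y)=P^s(G_0,y)/\pi(y)$. Then $h_{s+1}=Ph_s$, and $E[h_s(y)]=1$ for each $y$. Also $E[\mathrm{Ent}(h_0)]\le N$. So for every integer $T\ge1$, there is an $s<T$ at which the expected entropy decrease is at most $N/T$. Write $h=h_s$.

For neighboring graphs $y\ne z$,
$$\Pr(Y_i=y,Y_{i+1}=z,\mathcal E)\le R\min\{\pi(y),\pi(z)\}\le2NR\,\pi(y)P(y,z).$$
Moreover, $E[(\sqrt{h(y)}+\sqrt{h(z)})^2]\le4$. By (16) and the Cauchy–Schwarz inequality,
$$E\big[|h(Y_i)-h(Y_{i+1})|;\mathcal E\big]\le4N\sqrt{R/T}.$$
Sum this along the path. The part of $\pi\otimes\pi$ not covered in Assumption 1 has mass at most $1/8$, and there we use $E|h(y)-h(z)|\le2$. Hence
$$2\Delta(s)\le\sum_{y,z}\pi(y)\pi(z)\,E|h(y)-h(z)|\le4\ell N\sqrt{R/T}+\tfrac14.$$
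Take $T=\lceil256\ell^2N^2R\rceil$. ∎

For $m=\binom i2+j$ with $0\le j<i$, let $C_m$ be an $i$-clique with one further node joined to $j$ of its nodes. It has $T(m)=\binom i3+\binom j2$ triangles. The next lemma follows from the Kruskal–Katona theorem and its known equality cases (see Füredi and Griggs, 1986). We include a proof.

**Lemma A.7.** *For $m\le K$, the maximum number of triangles in a graph with $m$ edges is $T(m)$. Copies of $C_m$ make up at least a fraction $1/n$ of the maximizers in $\mathcal G_n$.*

*Proof.* We show by induction on $m$ that $t_\triangle\le T(m)$ and that equality forces an $i$-clique. The case $m=0$ is trivial. Ignore isolated nodes. If only $i$ nodes remain, the graph is a clique. Otherwise some node has degree $u\in[1,i-1]$, and deleting it gives $t_\triangle\le T(m-u)+\binom u2$.

If $u\le j$, this bound equals $T(m)-u(j-u)$, and equality gives an $i$-clique by induction. If $u>j$, it equals $T(m)-(u-j)(i-1-u)$. Equality then forces $u=i-1$ and a complete neighborhood, which again gives an $i$-clique.

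In a maximizer, every triangle outside the clique uses at least two of the other $j$ edges. There are $\binom j2$ such triangles, so every two of these edges form a triangle with a clique edge. For $j\ne1$, the graph is therefore a copy of $C_m$. For $j=1$, there are at most $\binom niN$ maximizers and at least $\binom ni(n-2)$ copies of $C_m$. ∎

**Proof of Theorem 3.2.** Take $k$ as in Section 3.2, and write $A_m=A_{k,m}$.

*The constraints.* Every fiber of $\mathcal B_\varepsilon$ is nonempty by Lemma A.4. By symmetry of the box, $\pi_{\rm flat}$ has mean $(m^\star,t^\star)$. The first two terms of (4), once normalized, have this mean up to a relative error $O(1/k)=o(\varepsilon)$. A mixture of the four corners can cancel that error, which gives (3). Only the second term of (4) puts mass outside the box, which gives (2).

*Planted graphs.* For $K\le m\le m^\star$, let $\nu_m$ be the law of a uniform $k$-clique together with $m-K$ uniform further edges. The expected number of additional triangles is $O(d^3)=o(k)$, so $\nu_m(\mathcal S_m)=1-o(1)$.

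A graph in $\mathcal S_m$ has at most one $k$-clique, because a second would add at least $\binom{k-1}2>k$ triangles. So $\nu_m$ takes only the values $0$ and $1/A_m$ on $\mathcal S_m$. Together with Lemma A.3(b), this gives
$$|\mathcal S_m|=(1+o(1))A_m,\qquad\|\nu_m-u_m\|_{TV}=o(1).$$
In particular, $\|\pi_\beta-\nu_{m^\star}\|_{TV}\le0.02+o(1)$. Assumption 1 of Lemma A.6 therefore holds whenever $\Pr(\mathcal E)\to1$ and the law of the endpoints is within $o(1)$ of $\nu_{m^\star}\otimes\nu_{m^\star}$.

*The path through the empty graph.* Suppose $\beta>0$. Draw a graph from $\nu_{m^\star}$ and delete its non-clique edges in random order. Then order the clique nodes at random and descend through copies of $C_K,C_{K-1},\dots,C_0$. Append the reverse of an independent descent. Let $\mathcal E$ be the event that both endpoints lie in $\mathcal S_{m^\star}$.

On $\mathcal E$, each graph with $m$ edges along the path lies in $\mathcal S_m$. Its unconditional law is $\nu_m$ for $m\ge K$, and it is uniform on the copies of $C_m$ for $m<K$. By the preceding estimates and Lemma A.7, it equals any given member of $\mathcal S_m$ with probability at most $n/|\mathcal S_m|$.

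So Lemma A.6 applies with $\ell=2m^\star$ and $R=n^2m^\star/\beta$. Since $m^\star\le n^{10/9}$,
$$\tau\le256(m^\star)^3n^6/\beta\le n^{10}/\beta.$$

*The path inside the box.* Choose a uniform sequence $Z=(v_1,\dots,v_{2k})$ of distinct nodes. Let $H$ and $H'$ be independent uniform sets of $m^\star-K$ pairs not inside $Z$. Start from $H$ together with the clique on $v_1,\dots,v_k$, and proceed in two stages.

1. For $i=1,\dots,k$, join $v_{k+i}$ to the current clique one edge at a time. Then remove the clique edges at $v_i$ one at a time.
2. Turn $H$ into $H'$ by alternately deleting a random edge of $H\setminus H'$ and inserting a random edge of $H'\setminus H$. Pad with idle steps to total length $\ell=2k^2+2m^\star$.

Consider two independent draws from $\nu_{m^\star}$. With probability $1-O(k^2p)=1-o(1)$, their cliques are disjoint and neither draw has another edge inside the union of the cliques. Given this event, they have the law of our endpoints.

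Let $\mathcal E$ be the event that the union of $H$, $H'$ and the complete graph on $Z$ has at most $k$ triangles not inside $Z$. Their expected number is $O(d^3)$, so $\Pr(\mathcal E)\to1$.

At each step the graph consists of a uniformly located $k$-clique, $j\le k$ further edges at one node of $Z$, and a background of edges not inside $Z$. Given $Z$ and its own size, the background is uniform. That size is $m^\star-K$ or $m^\star-K-1$. On $\mathcal E$ all $k$-cliques lie in $Z$, so there are at most $k+1$ of them. Also
$$\binom{N-\binom{2k}2}{m^\star-K}=(1-o(1))\binom{N-K}{m^\star-K}.$$
Summing over the possible locations of the clique, we obtain
$$\Pr(Y_s=G,\mathcal E)\le2(k+1)N/A_{m^\star}.\tag{17}$$

On $\mathcal E$, the graph $G$ has statistics in $\mathcal B_\varepsilon$. It has between $m^\star-1$ and $m^\star+j$ edges, and at least $\binom k3+\binom j2$ triangles. Put $x=j/k$, and evaluate $L$, $g$ and $c$ at $m^\star$. We have $A_{m^\star-1}\le A_{m^\star+j}\le A_{m^\star}e^{jL}$. By Lemma A.3(a) and (6), the fiber of $G$ therefore has size at most
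$$A_{m^\star}e^{(x-g(x^2)+o(1))kL}.$$
Furthermore,
$$x-g(x^2)=\max\{0,\ \varphi(x)-\varphi(1)\}\le c.$$
The flat term of (4) gives this fiber mass at least $0.01n^{-5}$. By (17), Lemma A.6 applies with $R=e^{(c+o(1))kL}=e^{(1+o(1))\Gamma}$. The remaining polynomial factors are $e^{o(\Gamma)}$. ∎

### A.3 Theorem 4.1

It suffices to show that the sampler rarely travels from $\mathcal B_\varepsilon$ to the outside of $\mathcal B_{2\varepsilon}$. Concavity blocks the edge direction, and rigidity blocks the triangle direction.

**Proof of Theorem 4.1.** Call a fiber of $\mathcal B_{2\varepsilon}$ *heavy* if its probability is at least $e^{-\Gamma}$. By Lemma A.4 and (5), the logarithm of the size of the fiber $(m,t)$ is $\ln\binom Nm+O(k_\star^2\ln n)$. In this range the second differences of $\ln\binom Nm$ are at most $-1/(2m^\star)$.

Suppose $(m,t)$ and $(m',t')$ are heavy and congruent modulo $2$. Their midpoint is a lattice point, and its fiber has probability at most one. Concavity of the log-weight gives
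$$0\ge-\Gamma+\frac{(m-m')^2}{16m^\star}-O(k_\star^2\ln n).$$
Since $k_\star^2\ln n=o(m^\star)$, this forces $|m-m'|=o(m^\star)$. The edge counts of heavy fibers thus lie in four intervals of length $o(m^\star)$. We can therefore choose integers
$$m_-\in\big((1-2\varepsilon)m^\star,(1-\varepsilon)m^\star\big),\qquad m_+\in\big((1+\varepsilon)m^\star,(1+2\varepsilon)m^\star\big)$$
that are not the edge count of any heavy fiber.

Next we exclude large upward jumps in the triangle count. Consider a fiber $(m,t)$ of $\mathcal B_{2\varepsilon}$ with $\binom k3\le t<\binom{k+1}3$. By Lemma A.3(b), the number of its graphs that can reach $\binom{k+3}3$ triangles by adding one edge is at most
$$2NA_{k+3,m+1}=A_{k,m}e^{-(3+o(1))kL}.$$
By Lemma A.4 and $g\le1$, they form a fraction at most $e^{-\Gamma}$ of the fiber.

Call a graph with statistics in $\mathcal B_{2\varepsilon}$ *bad* if it is non-rigid, has $m_-$ or $m_+$ edges, or admits such a jump. Bad graphs have total probability at most $e^{-\Gamma'}+3n^3e^{-\Gamma}$. A stationary run of length $s\le e^{(1-\delta)\Gamma'}$ avoids them with probability $1-o(1)$.

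Suppose such a run starts in $\mathcal B_\varepsilon$. While it remains in $\mathcal B_{2\varepsilon}$, its edge count stays strictly between $m_-$ and $m_+$, and Lemma A.5(b) keeps $Q$ fixed. Since $|Q|=k+O_\delta(1)$, the triangle count stays within $O_\delta(k_\star^2)$ of its initial value. The next step changes that count by only $O(k_\star^2)$, by the jump bound and Lemma A.5(b). Both errors are $o(t^\star)$, so by induction the run never leaves $\mathcal B_{2\varepsilon}$.

With $\mathcal A$ as in the proof of Theorem 3.1, Assumption 3 now gives $\Pr((G_0,G_s)\in\mathcal A)\ge1/2-o(1)$. Since $(\pi\otimes\pi)(\mathcal A)\le1/n$, we have $\Delta(s)>1/4$. Letting $\delta\to0$ completes the proof. ∎
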